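# Limit Laws for the Tolerances of Random 0-1 Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The tolerances of a 0-1 knapsack problem tell how far a single profit or weight may move before the optimal solution is lost. Earlier work shows how to compute them. We ask how they are distributed.

We consider $n$ independent real-valued items and a capacity equal to a fixed fraction of the total weight. The items have a common bounded, compactly supported density that is regular at the critical profit-to-weight ratio. This covers the continuous uncorrelated and weakly correlated classes.

We show that the exact profit tolerance of a typical item is its absolute reduced cost plus an asymptotically logistic error of order $(\ln n)/n$. We find the joint limit law of the profit and weight tolerances of any fixed number of items. Although the data are continuous, the smallest profit tolerances are heavily tied: for fixed $j$, the $j$-th smallest value is shared by $(6/\pi^2+o(1))(\ln n)/j$ items, whatever the density. With high probability, no profit tolerance exceeds the absolute reduced cost by more than $O(\ln n\ln\ln n/n)$, and all exact tolerances can be found in $n(\ln n)^{O(1)}$ arithmetic operations. Finally, we determine the average loss caused by using the Dantzig bound instead.

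**Keywords:** Sensitivity Analysis; Knapsack Problem; Probabilistic Analysis; Poisson Process

## 1 Introduction

An optimal solution may survive a large error in one coefficient and be overturned by a tiny error in another. Tolerance analysis makes this precise by finding, for each coefficient separately, the largest interval in which the solution stays optimal.

Hifi, Mhalla and Sadfi [10] gave algorithms for exact and approximate tolerance intervals of the 0-1 knapsack problem. Pisinger and Saidi [13] computed all exact intervals in time $O(nc\log n)$ for integer data and capacity $c$. They also derived approximate intervals from the Dantzig and Dembo–Hammer [6] bounds.

The tables in [13] show patterns that the algorithms do not explain. In a twenty-item example, eleven of the thirteen packed items tolerate exactly the same weight changes. On random instances, the average tolerance settles quickly for uncorrelated and weakly correlated data, while the approximate tolerances approach it slowly. For strongly correlated data it keeps fluctuating.

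The question of this paper is: *how are the exact tolerances of a large random instance distributed?* We answer it for independent real-valued items whose density satisfies Assumption A of Section 2. Table 1 collects the results. There $t_k$ is the profit tolerance of item $k$, $d_k$ is its reduced cost, and $G$ is the integrality gap. The scale $\theta$ is an explicit multiple of $(\ln n)/n$.

**Table 1:** Earlier results and the present ones. The latter hold under Assumption A, in distribution or with high probability.

| Quantity | Earlier work | This paper |
|---|---|---|
| $t_k-\lvert d_k\rvert$, typical item | at least $-G$ [6] | $\theta$ times a logistic variable |
| $t_k-\lvert d_k\rvert$, all items | at least $-G$ [6] | at most $O(\theta\ln\ln n)$ |
| Weight interval, typical packed item | inverse polynomial lower bounds [3] | two independent exponential sides |
| $j$-th smallest value of $t_k$, $j$ fixed | inverse polynomial lower bound [3] | limit law; multiplicity $\sim\frac{6\ln n}{\pi^2j}$ |
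| Time for all exact tolerances | $O(nc\log n)$, any integer data [13] | $n(\ln n)^{O(1)}$ operations |

The closest probabilistic work concerns a single number attached to the optimum. Lueker [12] and Goldberg and Marchetti-Spaccamela [9] showed that $G$ has order $(\ln^2n)/n$ for uniform items, and Dyer and Frieze [7] extended the upper bound to several constraints. A tolerance involves the difference of two such gaps. Their leading terms cancel, so a finer description is needed.

Beier and Vöcking [3] bounded the winner, loser and feasibility gaps from below, in much more general models than ours. Theorems 1 and 2 contain the limit laws of all three. The same authors [2] found one optimal solution of a uniform instance in expected time $n(\ln n)^{O(1)}$. Friedlander [8] recently proved an exponential limit law for the stability radius under random costs over certain 0/1 polytopes. We know of no earlier limit laws for the knapsack tolerances of individual items or for their ties.

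Our proofs use the core of Balas and Zemel [1] and the reduced-cost identity underlying [6, 9, 12]. The moment computation, including its treatment of linearly dependent solutions, is modelled on the work of Borgs, Chayes, Mertens and Nair [5] on number partitioning. The link between tolerances and ranked solutions is classical; see [11].

Section 2 describes the model and its near-optimal solutions, and Section 3 defines the tolerances. Section 4 proves the limit laws. Section 5 gives the uniform bound, the algorithm and the analysis of the Dantzig bound. Section 6 compares the results with the experiments of [13]. Two technical proofs are placed in the appendices.

## 2 The Random 0-1 Knapsack Problem

The pairs $(w_i,p_i)$, $i=1,\dots,n$, are independent with a bounded density $f$ supported on $(0,B]^2$. The capacity is $c=\gamma\sum_iw_i$ for a fixed $\gamma\in(0,1)$. For a set $X$ of items we write $w(X)=\sum_{i\in X}w_i$, and likewise for other quantities. The problem is
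$$z^*=\max\{p(X):w(X)\le c\}.$$
Almost surely all sets have different profits, so the optimal set $X^*$ is unique.

The function $\mu(\lambda')=\mathbb E[w(\gamma-\mathbf 1\{p>\lambda'w\})]$ is continuous, nondecreasing and changes sign. Let $\lambda_0>0$ be a zero. Except in Section 6.2 we assume the following.

**Assumption A.** We have $\rho:=2\int f(w,\lambda_0w)\,dw>0$, and for $(\lambda',d)$ near $(\lambda_0,0)$,
$$\int|f(w,\lambda'w+d)-f(w,\lambda_0w)|\,dw=O(|\lambda'-\lambda_0|+|d|).$$

In the *uncorrelated* class, $(w,p)$ is uniform on the unit square. In the *weakly correlated* class, $w$ is uniform on $(0,1)$ and $p$ is uniform on $(w-0.1,w+0.1)\cap(0,\infty)$. Both satisfy Assumption A. Indeed, on the support $f$ depends only on $w$, and the line $p=\lambda'w+d$ meets the support in a segment whose ends are Lipschitz in $(\lambda',d)$ near $(\lambda_0,0)$.

We write *whp* for "with probability tending to one". The positive constants $C$ and $\delta$ do not depend on $n$. We put $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and
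$$L=\ln n,\qquad \kappa=\frac{6L}{\pi^2},\qquad \theta=\frac{\kappa}{\rho n}.\tag{1}$$

Pack the items by decreasing $p_i/w_i$ until the *split item* $s$ does not fit, and let $X^g$ be the packed set. Put $\lambda=p_s/w_s$ and $b=c-w(X^g)\in[0,w_s)$. The linear relaxation has value $z_{LP}=p(X^g)+\lambda b$, and $G=z_{LP}-z^*$.

Item $i$ has *reduced cost* $d_i=p_i-\lambda w_i$ and *loss* $\ell_i=|d_i|/\theta$. Its *signed weight* is $u_i=-w_i$ if $i\in X^g$, and $u_i=w_i$ otherwise. We describe a set $X$ by its *flips* $F=X\triangle X^g$. Substituting $p_i=\lambda w_i+d_i$ gives
$$c-w(X)=b-u(F),\qquad z_{LP}-p(X)=\theta\ell(F)+\lambda(b-u(F)).\tag{2}$$

We use the following consequence of [4, Theorem 1.1].

**Local limit theorem.** Let $Y$ be a random variable whose absolute value and density are both bounded by $M$. The density of a sum of $N$ independent copies of $Y$ differs from the normal density with the same mean and variance by at most $C(M)/N$. In particular it is $O(N^{-1/2})$.

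### 2.1 The Core

The *core* is the family of pairs $(\ell_i,u_i)$ with $i\ne s$ and $\ell_i\le L$. We call a random core *ideal* if its losses form a Poisson process of intensity $\kappa$ on $[0,L]$, and its signed weights are independent marks with the symmetric density $g(u)=f(|u|,\lambda_0|u|)/\rho$. An ideal core has at most $L^2$ items whp.

**Lemma 1.** *Fix $m$. Up to an error $o(1)$ in total variation, the following four objects are independent and have the stated laws:*

- *$\sqrt n(\lambda-\lambda_0)$ has a fixed normal law;*
- *$(w_s,b)$ has a fixed density;*
- *the items $1,\dots,m$ are independent with density $f$;*
- *the core is ideal.*

The proof is in Appendix A.

### 2.2 Near-optimal Solutions

Let the core be ideal and put $q(x)=1/(1+e^x)$. For $\nu>0$, choose a random subset $S$ of the core by including each item $i$ independently with probability $q(\nu\ell_i)$. The entropy of $S$ is
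$$H(\nu)=\sum_i\big[\ln(1+e^{-\nu\ell_i})+\nu\ell_i\,q(\nu\ell_i)\big].$$
Both $\ln(1+e^{-x})$ and $xq(x)$ have integral $\pi^2/12$ over $(0,\infty)$. By Chebyshev's inequality, $H(\nu)/L\to1/\nu$ in probability.

As $H$ is continuous and decreasing, whp a unique $\nu$ satisfies $H(\nu)=L$. Fix this $\nu$, taking $\nu=1$ if there is none, and call the resulting law $\mathsf P$. Put
$$h=\sum_i\ell_i\,q(\nu\ell_i),\qquad v(S)=\ell(S)-h.$$
Then $\nu\to1$ and $h/L\to1/2$ in probability. The equation $H(\nu)=L$ gives
$$\mathsf P(S)=n^{-1}e^{-\nu v(S)},\qquad\text{and hence}\qquad \#\{S:v(S)\le v\}\le ne^{\nu v}.\tag{3}$$

Consider sets $S_1,\dots,S_m$ and a nonempty $J\subseteq\{1,\dots,m\}$. Let $N_J$ count the items that lie in $S_j$ exactly for $j\in J$. The tuple is *$\varepsilon$-typical* if $|N_J/\kappa-q_J|\le\varepsilon$ for all such $J$, where
$$q_J=\int_0^\infty q(x)^{|J|}(1-q(x))^{m-|J|}\,dx.$$

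For a *target* $a\in\mathbb R$, let $\Pi_a$ consist of the points
$$(v,y)=\big(v(S),\ \lambda(a-u(S))/\theta\big),$$
one for each subset $S$ of the core. Define the window $W_A=\{(v,y):y\ge-A,\ v+y\le A\}$.

**Proposition 1.** *Let the core be ideal. Let $\lambda\to\lambda_0$ and the bounded targets $a_1,\dots,a_K$ be deterministic, with $0,a_1,\dots,a_K$ at mutual distance at least $n^{-1/2}$. Fix $A$, $m$ and $\varepsilon>0$.*

*i) The restrictions of $\Pi_{a_1},\dots,\Pi_{a_K}$ to $W_A$ converge jointly in distribution, as finite point sets. Given a bounded random variable $Z>0$, the limits are independent Poisson processes of intensity $Ze^v\,dv\,dy$. The law of $Z$ depends only on $f$ and $\gamma$.*

*ii) Whp every $m$-tuple of distinct sets contributing to these restrictions is $\varepsilon$-typical, and no contributing set contains an item of loss above $3\ln L$.*

The proof is in Appendix B.

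## 3 Profit and Weight Tolerances

Let $r=c-w(X^*)$ and $\bar r=\min\{w(X)-c:p(X)>z^*\}$. The *profit tolerance* and *weight tolerance* of item $k$ are
$$t_k=z^*-\max\{p(X):w(X)\le c,\ k\in X\triangle X^*\},$$
$$\omega_k=\min\{w(X)-c:k\in X,\ p(X)>z^*\}.$$
If $k\in X^*$, then $X^*$ remains optimal for profits in $[p_k-t_k,\infty)$ and for weights in $(w_k-\omega_k,\,w_k+r]$. If $k\notin X^*$, the intervals are $[0,p_k+t_k]$ and $(w_k-\omega_k,\infty)$. After truncation at zero, these are the exact limits of [13], written for real data.

For $\phi\in\{0,1\}$ put
$$G_k^\phi=\min\{\theta\ell(F)+\lambda(b-\phi u_k-u(F)):\ k\notin F,\ u(F)\le b-\phi u_k\}\ \ge0.\tag{4}$$
By (2), the best solution that does not flip $k$ has profit $z_{LP}-G_k^0$. The best one that flips $k$ has profit $z_{LP}-|d_k|-G_k^1$. Therefore
$$G=\min\{G_k^0,\ |d_k|+G_k^1\},\qquad t_k=\max\{G_k^0,\ |d_k|+G_k^1\}-G.\tag{5}$$

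Next let $k\in X$, and let $F$ be the flips of $X$ other than $k$. Then $w(X)-c=u(F)+u_k^+-b$, and (2) gives
$$p(X)>z^*\iff\lambda(w(X)-c)>d_k^-+\theta\ell(F)-G.\tag{6}$$

## 4 Limit Laws for the Exact Tolerances

### 4.1 Typical Items

**Theorem 1.** *Suppose Assumption A holds and fix $m$. Let $E_0,\dots,E_m$, $E'_0,\dots,E'_m$ and $E''$ be standard exponential variables. Let $x_1,\dots,x_m$ be Bernoulli variables with mean $\mathbb P(p>\lambda_0w)$, and let all these variables be independent. Then, jointly in distribution for $k=1,\dots,m$,*
$$\mathbf 1\{k\in X^*\}\to x_k,\qquad\frac{\lambda r}{\theta}\to E'',\qquad\frac{\lambda\bar r}{\theta}\to\ln\Big(1+\frac{E'_0}{E_0}\Big),$$
$$\frac{t_k-|d_k|}{\theta}\to\ln\frac{E_k}{E_0},\qquad
\frac{\lambda\omega_k-d_k^-}{\theta}\to\begin{cases}\ln(1+E'_0/E_0)&\text{if }x_k=1,\\ \ln(E'_k/E_0)&\text{if }x_k=0.\end{cases}$$
*Moreover, whp $\omega_k=\bar r$ for every packed item $k\le m$.*

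**Comment:** The variable $\ln(E_k/E_0)$ is standard logistic. Its part $-\ln E_0$ is common to all items. The variable $\ln(1+E_0'/E_0)$ is standard exponential. By symmetry, whp all but $o(n)$ packed items tolerate exactly the same weight changes, namely those in $(-\bar r,r]$.

**Proof:** For a *shift* $a$, let $\Gamma_a$ consist of the points $(D,y)$ with
$$y=\lambda(b-a-u(F))/\theta,\qquad D=\ell(F)-h+y,$$
one for each set $F$ of items. We use the shifts $0$, $u_k$ and $p_k/\lambda$ for $k\le m$.

If $F$ contains an item other than $s$ outside the core, then whp $\ell(F)-h\ge L/3$, and $F$ gives no point in $\{y\ge-A,\ D\le A\}$. Whp this applies to the items $1,\dots,m$. Inside the window, $\Gamma_a$ is thus the image of $\Pi_{b-a}\cup\Pi_{b-a-w_s}$ under $(v,y)\mapsto(v+y,y)$.

By Lemma 1 we may take the core to be ideal and independent of $\lambda$, $w_s$, $b$ and the items $1,\dots,m$. The targets $b-a$ and $b-a-w_s$ converge in distribution to bounded variables that are almost surely distinct and nonzero. We can therefore condition on everything but the core and apply Proposition 1. The limit does not depend on the conditioning, so it is independent of the items $1,\dots,m$.

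The limiting intensity of each $\Gamma_a$ is $2Ze^{D-y}$. Adding $\ln(2Z)$ to every $D$ turns the limits into independent Poisson processes of intensity $e^{D-y}\,dD\,dy$. This translation changes none of the quantities in the theorem. Each extremum below is almost surely attained at a unique point, and this point lies in the window with probability tending to one as $A\to\infty$. Hence we may compute with the limit processes.

In the half-plane $y\ge0$, the numbers $e^D$ form a Poisson process of rate one, and the $y$-coordinates are independent standard exponentials. By (2), $X^*$ corresponds to the point $(D^*,y^*)$ of $\Gamma_0$ with $y\ge0$ and least $D$. Put $E_0=e^{D^*}$. We obtain $\lambda r/\theta=y^*\to E''$. Whp $X^*$ does not flip $k$, so $k\in X^*$ exactly when $d_k>0$.

By (4) and (5), $(t_k-|d_k|)/\theta$ is the least $D$ among the points of $\Gamma_{u_k}$ with $y\ge0$, minus $D^*$. This gives $\ln(E_k/E_0)$.

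Next, $\lambda\bar r/\theta$ is the least value of $-y$ among the points of $\Gamma_0$ with $D<D^*$. These points have $y<0$. Given the points in $y\ge0$, the number of them with $-t<y<0$ is Poisson with mean $E_0(e^t-1)$. This gives $\ln(1+E_0'/E_0)$. Whp the minimizing solution flips none of $1,\dots,m$, so $\omega_k=\bar r$ for the packed ones.

Finally let $d_k<0$. Take $X\ni k$ with other flips $F$, and let $(D,y)$ be the point of $F$ in $\Gamma_{p_k/\lambda}$. Then $\lambda(w(X)-c)=|d_k|-\theta y$, and condition (6) reads $D<D^*$. So $(\lambda\omega_k-|d_k|)/\theta$ is minus the largest $y$ among the points with $D<D^*$. Given $\Gamma_0$, the number of these with $y>t$ is Poisson with mean $E_0e^{-t}$. This gives $\ln(E_k'/E_0)$. ∎

Before the translation, $D^*$ equals $G/\theta-h$ and is tight. For later use we record that whp
$$|G-\theta h|\le\theta\ln L,\qquad\text{and so}\qquad G=(\tfrac12+o(1))\,\theta L.\tag{7}$$

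### 4.2 The Smallest Tolerances

Let $\tau_1<\tau_2<\cdots$ be the distinct values among $t_1,\dots,t_n$, and let $M_j$ be the number of items with $t_k=\tau_j$.

**Theorem 2.** *Suppose Assumption A holds and fix $m$. Let $E_1,\dots,E_m$ be independent standard exponential variables. Then, jointly in distribution for $j=1,\dots,m$,*
$$\frac{\tau_j}{\theta}\to E_1+\frac{E_2}{2}+\dots+\frac{E_j}{j},\qquad\frac{M_j}{\ln n}\to\frac{6}{\pi^2j}.$$

**Comment:** The limiting multiplicities depend neither on $f$ nor on $\gamma$. In particular there is no single most sensitive profit: about $0.61\ln n$ items tie for this role.

**Proof:** Let $X_1=X^*,X_2,\dots$ be the feasible sets in order of decreasing profit. We have $t_k=p(X_1)-p(X_{j+1})$ precisely when $X_1,\dots,X_j$ agree on $k$ and $X_{j+1}$ differs from them on $k$.

Let $S_i$ be the set of core items flipped by $X_i$. The solutions $X_1,\dots,X_{m+1}$ correspond to the $m+1$ points of $\Gamma_0$ with $y\ge0$ and least $D$. Whp the sets $S_1,\dots,S_{m+1}$ are distinct, because flipping $s$ changes $y$ by $\lambda w_s/\theta\to\infty$. By Proposition 1 ii), the tuple $(S_1,\dots,S_{j+1})$ is $\varepsilon$-typical whp, for every $\varepsilon>0$.

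Apart from $s$, the number of items described in the first paragraph is $N_{\{1,\dots,j\}}+N_{\{j+1\}}$. Divided by $\kappa$, it therefore tends in probability to
$$\int_0^\infty\big[q^j(1-q)+q(1-q)^j\big]dx=\int_0^{1/2}\big[q^{j-1}+(1-q)^{j-1}\big]dq=\frac1j,$$
where we used $dq=-q(1-q)\,dx$. This limit is positive. Hence whp $\tau_j=p(X_1)-p(X_{j+1})$ for $j\le m$, and the claim about $M_j$ follows.

Consequently $\tau_j/\theta\to\ln(T_{j+1}/T_1)$, where $T_1<T_2<\cdots$ is a Poisson process of rate one. The variables $(T_i/T_{i+1})^i$ are independent and uniform on $(0,1)$, which gives the stated law. ∎

## 5 Finding All Tolerances

Theorem 1 allows $o(n)$ exceptional items. An algorithm must handle these too, so we first prove a bound that holds for all items at once.

### 5.1 A Uniform Bound

**Lemma 2.** *For every $A$ there is a constant $C$ such that whp the following holds. For every $a\in[-A,A]$ and every item $k$, some set $S$ of core items satisfies*
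$$k\notin S,\qquad\ell(S)\le h+C\ln L,\qquad0\le a-u(S)\le2\theta.$$

**Proof:** By Lemma 1 we may assume that the core is ideal, and it suffices to consider core items $k$. We first reach a set of targets of positive measure. We then move this set around with items that have not been used.

Let $\mathcal S$ consist of the sets $S$ with $v(S)\le\ln L$ whose items all have loss at most $3\ln L$. Put
$$U=\bigcup_{S\in\mathcal S}[u(S),u(S)+\theta].$$
Fix $a\in(0,1]$ and apply Proposition 1 with $\lambda=\lambda_0$ to the rectangle $[0,A']\times[0,\lambda_0]$. It shows that
$$\limsup_n\mathbb P(a\notin U)\le\mathbb E\exp\big(-Z\lambda_0(e^{A'}-1)\big)$$
for every $A'$. Thus $\mathbb P(a\notin U)\to0$. By Fubini's theorem and Markov's inequality, $U\cap[0,1]$ has measure at least $1/2$ whp.

Define $U_k$ like $U$, using only sets that avoid $k$. Since $\mathcal S$ is closed under taking subsets, $U\subseteq U_k\cup(U_k+u_k)$. So whp $U_k\cap[-B,B+1]$ has measure at least $1/4$ for every $k$.

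Whp at least $\frac12L\ln L$ items have loss in $(3\ln L,4\ln L]$. Condition on all losses and on the signed weights of the other items, which fixes every $U_k$. By the local limit theorem, there is a constant $N$ such that a sum of $N$ signed weights has density at least $\delta$ on $[-A-B-2,A+B+2]$. Form $\Omega(L\ln L)$ disjoint blocks of $N$ of these items.

Fix $k$ and $a'\in\theta\mathbb Z$ with $|a'|\le A+1$. The blocks $R$ satisfy $a'-u(R)\in U_k$ independently, each with probability at least $\delta/4$. The probability that fewer than two do so is $e^{-\Omega(L\ln L)}$. There are $O(nL^2)$ pairs $(k,a')$, so whp every pair has two such blocks. One of them, say $R$, avoids $k$.

Given $a$, take the grid point $a'\in(a-\theta,a]$. Some $S'\in\mathcal S$ avoiding $k$ has $0\le a'-u(R)-u(S')\le\theta$. The set $S=S'\cup R$ has the required properties with $C=4N+1$. ∎

**Theorem 3.** *Suppose Assumption A holds. There is a constant $C$ such that, with $\eta=C\theta\ln\ln n$, whp all items $k$ satisfy*
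$$-G\le t_k-|d_k|\le2\eta,\qquad-G\le\lambda\omega_k-d_k^-\le3\eta,\qquad G_k^0,\,G_k^1\le G+2\eta.$$

**Proof:** The lower bounds follow from (5) and (6).

Choose $C$ large. By Lemma 2 and (7), whp every $k$ and every $|a|\le2B+1$ admit a set $F\not\ni k$ with
$$\theta\ell(F)\le G+\eta,\qquad0\le\lambda(a-u(F))\le\eta.$$
Taking $a=b-\phi u_k$ in (4) gives $G_k^\phi\le G+2\eta$. Then (5) gives the bound on $t_k$.

For the weight tolerance take $a=b-u_k^++(d_k^-+3\eta)/\lambda$. This target is admissible, since $d_k^-\le\lambda w_k$. The solution $X\ni k$ with other flips $F$ has
$$d_k^-+2\eta\le\lambda(w(X)-c)\le d_k^-+3\eta.$$
By (6) its profit exceeds $z^*$, so $\lambda\omega_k\le d_k^-+3\eta$. ∎

### 5.2 An Exact Algorithm

Theorem 3 implies that one short list of flip sets serves all items.

**Algorithm 1.** Solve the linear relaxation. For $\Delta=1/n,2/n,\dots$ do the following.

1. List all sets $F$ with $\sum_{i\in F}|d_i|\le\Delta$.
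2. For each $k$, evaluate $G_k^0$ and $G_k^1$ using only listed sets in (4). Obtain $G$ from (5) with $k=1$.
3. For each $k$, evaluate $\omega_k$ using only listed sets in (6).
4. Stop if the list contains all sets, or if $G_k^0$, $G_k^1$ and $\lambda\omega_k-d_k^-+G$ are at most $\Delta$ for all $k$.

On stopping, return the $\omega_k$, the $t_k$ given by (5), and the residual capacity $r$ of the solution attaining $G$.

**Theorem 4.** *Algorithm 1 always returns the exact tolerances. Under Assumption A it uses $n(\ln n)^{O(1)}$ arithmetic operations and comparisons whp.*

**Proof:** Suppose the inequalities in Step 4 hold. An unlisted set has value above $\Delta$ in (4), so all $G_k^\phi$, and hence $G$, are exact. By (6), an unlisted set that gives $p(X)>z^*$ has $\lambda(w(X)-c)>d_k^-+\Delta-G$. It cannot improve the computed $\omega_k$, which is therefore exact too.

By Theorem 3 and (6), whp all true minimizers are listed once $\Delta\ge G+3\eta$, and the test then succeeds. By (7) there are $O(L^2)$ rounds, each with $\Delta/\theta\le h+O(\ln L)<L$. So the list uses only core items and $s$, and by (3) it has $nL^{O(1)}$ members. A depth-first search generates it in $nL^{O(1)}$ operations.

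For each of the $O(L^2)$ items occurring in the list, we scan the list. For the other items the restriction $k\notin F$ is void. They ask for the most profitable listed solution below a given weight, or for the lightest one above a given profit. After sorting the list and storing running extrema, each such query is a binary search. ∎

### 5.3 Approximate Tolerances

Let $\mathcal U_k$ be the value of the linear relaxation with item $k$ fixed opposite to its status in $X^*$. The Dantzig-bound method of [13] returns $t_k^{LP}=(z^*-\mathcal U_k)^+\le t_k$.

**Proposition 2.** *Suppose Assumption A holds. Whp all items satisfy*
$$0\le t_k^{LP}-(|d_k|-G)^+\le\theta/\sqrt L.\tag{8}$$
*Moreover, with $o(1)$ understood in probability,*
$$\frac1n\sum_k(t_k-t_k^{LP})=(1+o(1))\frac{3\ln^2n}{\pi^2\rho n},\qquad\#\{k:t_k^{LP}=0\}=(1+o(1))\frac{3\ln^2n}{\pi^2}.\tag{9}$$

**Comment:** The quantity $(|d_k|-G)^+$ is the Dembo–Hammer tolerance when the reduced cost is charged for packed as well as unpacked items. It takes constant time per item. By (8) it is essentially as good as the Dantzig tolerance.

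**Proof:** Identity (2) also holds for fractional flips. Whp at most $L^{1/4}$ core items have loss below $L^{-3/4}$, and their positive and negative signed weights each sum to more than $3B$ in absolute value. Even without item $k$, fractional flips of these items can realize any signed weight in $[-2B,2B]$ at cost at most $\theta/\sqrt L$.

Let $\phi=0$ if $X^*$ flips $k$, and $\phi=1$ otherwise. It follows that
$$0\le z_{LP}-\phi|d_k|-\mathcal U_k\le\theta/\sqrt L.$$
If $\phi=0$ then $|d_k|\le G$. So (8) holds in both cases.

By Theorem 3 and (8), whp $0\le t_k-t_k^{LP}\le G+2\eta$ for all $k$. By Theorem 1, $(t_1-t_1^{LP})/G\to1$ in probability, and by symmetry the same holds for all but $o(n)$ items. With (7) this proves the first formula.

Finally, $t_k^{LP}=0$ if $|d_k|\le G-\theta$, and $t_k^{LP}>0$ if $|d_k|>G$. By Lemma 1 and (7), the number of items below either threshold is $(1+o(1))\kappa L/2$. ∎

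## 6 Comparison with Experimental Results

The experiments of [13] use integer data of range $R=10^4$ and $\gamma=1/2$. Our theorems concern real data, so this comparison is only illustrative. We multiply our values by $R$ and read the reported profit interval sizes as the one-sided distances $t_k$.

### 6.1 Uncorrelated and Weakly Correlated Instances

By Theorem 3, the averages of $t_k$ and $\omega_k$ tend in probability to $\mathbb E|p-\lambda_0w|$ and $\mathbb E(w-p/\lambda_0)^+$. The uncorrelated class has $\lambda_0=3/4$ and $\rho=2$, and the limits are $5/16$ and $1/8$. These scale to 3125 and 1250. Table 5 of [13] reports 3104.4 and 1210.1 for $n=1000$.

Table 2 compares the reported loss of the Dantzig-bound method with (9). The weakly correlated class has $\lambda_0\approx1$ and $\rho\approx10.39$. We also show (9) with $\ln n$ replaced by $\ln(\lambda_0\rho n)$. This form is asymptotically equivalent and respects a change of the profit unit. We do not prove that it is more accurate.

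**Table 2:** Average of $t_k-t_k^{LP}$, scaled to $R=10^4$.

| Class | Source | $n=100$ | $200$ | $500$ | $1000$ |
|---|---|---|---|---|---|
| Uncorrelated | Table 5 of [13] | 464.5 | 277.8 | 127.8 | 78.0 |
| | (9) | 322 | 213 | 117 | 73 |
| | (9) with $\ln(\lambda_0\rho n)$ | 382 | 247 | 133 | 81 |
| Weakly correlated | Table 5 of [13] | 138.4 | 101.9 | 40.6 | 29.2 |
| | (9) | 62 | 41 | 23 | 14 |
| | (9) with $\ln(\lambda_0\rho n)$ | 141 | 85 | 43 | 25 |

### 6.2 Strongly Correlated Instances

These instances have no joint density, and their average tolerance stays random in the limit.

**Proposition 3.** *Let the $w_i$ be independent and uniform on $(0,1)$, with $p_i=w_i+1/10$ and $\gamma=1/2$. Whp every $t_k$ is within $o(1)$ of $0$ or $1/10$. The fraction of items near $1/10$ converges in distribution to*
$$(w_0-b_0)+(1-w_0-b_0)^+,$$
*where $w_0=1/\sqrt2$ and $b_0$ is uniform on $(0,w_0)$. This limit has mean $\sqrt2-1$.*

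**Proof:** An item of weight $w=w_0+\xi/\sqrt n$ is the split item exactly when
$$b=w/2+\sum w_i\big(\tfrac12-\mathbf 1\{w_i<w\}\big)\in[0,w),$$
where the sum runs over the other items. Each summand has mean $-w_0\xi/\sqrt n+O(1/n)$. By the local limit theorem, the density of $(\sqrt n(w_s-w_0),b)$ tends to $\varphi(w_0\xi)\mathbf 1\{0\le b<w_0\}$ for a centered normal density $\varphi$. This function integrates to one, so $b\to b_0$ in distribution by Scheffé's lemma.

The set $X^g$ consists of the $N$ lightest items for some $N$, and no feasible set has more items. Also $p(X)=w(X)+|X|/10$. Whp the weights are $o(1)$-dense in $(0,1)$. So for a set differing from $X^g$ in $O(1)$ items, one exchange avoiding a given item can reduce any residual capacity in $[0,1)$ to $o(1)$. In particular $z^*=c+N/10-o(1)$.

The lightest $N$-element set that flips $k$ has residual capacity $b_k=b-|w_k-w_0|+o(1)$. If $b_k\ge0$, both choices for $k$ allow profit $c+N/10-o(1)$, so $t_k=o(1)$.

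If $b_k<0$, a feasible set that flips $k$ has at most $N-1$ items. Removing the heaviest item other than $k$ from that lightest set leaves a residual capacity in $[0,1)$. Hence $t_k=1/10+o(1)$.

The fraction of items with $b_k<0$ has the stated limit. Its mean is $w_0/2+(1-w_0)^2/(2w_0)=\sqrt2-1$. ∎

The scaled mean tolerance is thus about 414. The averages reported in [13] for $n=100,200,500,1000$ are 349.6, 607.5, 216.8 and 437.0.

## 7 Conclusion

Under Assumption A, reduced costs determine the tolerances of a typical item up to an error of order $(\ln n)/n$. After scaling, the law of the profit error does not depend on the density. The smallest profit tolerances occur in blocks with sizes asymptotically proportional to $1,\frac12,\frac13,\dots$, and whp all exact tolerances can be found in polylogarithmic amortized time per item.

We have not shown that the factor $\ln\ln n$ in Theorem 3 is necessary. Integer data of range comparable to $n$, where rounding competes with the scale $\theta$, and subset-sum instances are not covered.

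## Appendix A - Proof of Lemma 1

Put $\mu_1=\int w^2f(w,\lambda_0w)\,dw>0$. The pair $(w,p/w)$ has density $wf(w,\lambda'w)$ at $(w,\lambda')$. So Assumption A gives $\mu(\lambda')=(\mu_1+o(1))(\lambda'-\lambda_0)$ as $\lambda'\to\lambda_0$.

The event $s\le m$ has probability $m/n$. By symmetry, the law on $\{s>m\}$ is $n-m$ times the law on $\{s=n\}$. Condition on $w_n=w$ and $p_n=\lambda'w$, where $\lambda'=\lambda_0+\xi/\sqrt n$ and $|\xi|\le A$. The pair $(w,\xi)$ has density $n^{-1/2}wf(w,\lambda'w)$. We have $s=n$ exactly when
$$b=\gamma w+\sum_{i<n}Y_i\in[0,w),\qquad Y_i=w_i(\gamma-\mathbf 1\{p_i>\lambda'w_i\}).$$

Let $\Xi$ record the items $1,\dots,m$ and the pairs $(\ell_i,u_i)$, computed from $\lambda'$, of the items $m<i<n$ with $\ell_i\le L$. Let $Q_\xi$ be its law, without conditioning on $s=n$.

Each item $m<i<n$ contributes a point with density $\theta f(|u|,\lambda'|u|-\operatorname{sgn}(u)\theta\ell)$ on $[0,L]\times\mathbb R$. This density has total mass $O(\theta L)$, so Poisson approximation costs $O(n\theta^2L^2)=o(1)$ in total variation. By Assumption A, the resulting intensity is within $O(L^2/\sqrt n)$ of $\kappa g(u)$ in $L^1$.

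Hence, uniformly in $|\xi|\le A$, $Q_\xi$ is within $o(1)$ of the law $Q$ of $m$ independent items and an independent ideal core. In particular, whp $\Xi$ has at most $L^2$ items and the items $1,\dots,m$ lie outside the core.

Fix such a $\Xi$. The remaining $n-O(L^2)$ items are independent, each conditioned to avoid a strip of probability $O(\theta L)$. Their variables $Y_i$ are bounded and have uniformly bounded densities. They have mean $\mu_1\xi/\sqrt n+o(n^{-1/2})$ and variance $\sigma^2+o(1)$ for a constant $\sigma>0$. The other terms of $b$ sum to $O(L^2)$.

By the local limit theorem, the conditional density of $b$ on $[0,B]$ is uniformly $n^{-1/2}(\varphi_\sigma(\mu_1\xi)+o(1))$. Here $\varphi_\sigma$ is the centered normal density of variance $\sigma^2$.

Multiply the factors, and use Assumption A to replace $f(w,\lambda'w)$ by $f(w,\lambda_0w)$. On $|\xi|\le A$, the joint law is then within $o(1)$ of
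$$\mu_1\varphi_\sigma(\mu_1\xi)\,d\xi\ \cdot\ \mu_1^{-1}wf(w,\lambda_0w)\mathbf 1\{0\le b<w\}\,dw\,db\ \cdot\ Q(d\Xi).$$
This is a product of probability measures. Letting $A\to\infty$ proves the lemma. ∎

## Appendix B - Proof of Proposition 1

By the inequalities of Chebyshev and Markov, the following hold in probability:
$$\frac1\kappa\sum_ie^{-\ell_i/4}\delta_{\ell_i}\to e^{-x/4}dx\ \text{ weakly on }[0,\infty),\qquad L\sum_{\ell_i>3\ln L}e^{-0.9\ell_i}\to0.\tag{10}$$
Here $\delta_x$ is the point mass at $x$. By passing to subsequences, it suffices to prove the proposition for deterministic losses satisfying (10). For such losses $\nu\to1$ and $h/L\to1/2$, and only the signed weights are random. Recall that weak convergence is uniform over bounded equicontinuous families of test functions.

**Step 1: Counting sets.** We claim that for every fixed bounded interval $I$ of positive length, and for all real $v$,
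$$\#\{S:v(S)\in I\}\sim\frac n{\sqrt{2\pi L}}\int_Ie^x\,dx,\qquad\#\{S:v\le v(S)\le v+1\}\le\frac{Cn}{\sqrt L}e^{\nu v}.\tag{11}$$
We use Fourier smoothing as in Stone [14]. Write $q_i=q(\nu\ell_i)$. Under $\mathsf P$, the variable $v(S)$ is a centered sum of independent terms, with variance
$$\sum_i\ell_i^2q_i(1-q_i)\sim\kappa\int_0^\infty x^2q(1-q)\,dx=L.$$
Also $\sum_i\ell_i^3q_i=O(L)$. By Lyapunov's theorem, its characteristic function $\chi$ satisfies $\chi(t/\sqrt L)\to e^{-t^2/2}$.

For fixed $T$, all $|t|\le T$ and large $n$,
$$|\chi(t)|\le\exp\Big(-\sum_iq_i(1-q_i)(1-\cos t\ell_i)\Big)\le e^{-\delta Lt^2}.$$
Indeed, by (10) the sum divided by $\kappa t^2$ converges uniformly to $t^{-2}\int q(1-q)(1-\cos tx)\,dx$. This function is bounded away from zero on $0<|t|\le T$.

Let $\Psi$ be a continuous integrable function with compactly supported Fourier transform. Fourier inversion and dominated convergence give
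$$\sqrt{2\pi L}\,\mathsf E\,\Psi(v(S))\to\int\Psi,\qquad\sup_v|\mathsf E\,\Psi(v(S)-v)|=O(L^{-1/2}).$$
The indicator of a bounded interval lies between two such functions with arbitrarily close integrals. So $\sqrt{2\pi L}\,\mathsf P(v(S)\in I)\to|I|$, and every unit interval has $\mathsf P$-probability $O(L^{-1/2})$. Now (3) gives (11).

**Step 2: Counting atypical tuples.** Draw $S_1,\dots,S_m$ independently from $\mathsf P$. Each $N_J$ is a sum of independent indicators, with mean $(q_J+o(1))\kappa$. By Chernoff's bound, the tuple fails to be $\varepsilon$-typical with probability $O(n^{-\delta})$. By (3), for any fixed $A'$,
$$\#\{\text{atypical }m\text{-tuples with all }v(S_j)\le A'\}=O(n^{m-\delta}).\tag{12}$$
We may assume that $\varepsilon$ is smaller than every $q_J$ for tuples of length at most $m$. A typical tuple then has all $N_J>0$, so its sets are distinct.

Fix bounded rectangles $I_j\times I_j'$, $j=1,\dots,m$, each assigned to one of the targets. Call a tuple of distinct sets a *hit* if, for every $j$, the point of $S_j$ for the assigned target lies in the $j$-th rectangle. Steps 3 and 4 find the expected number of hits.

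**Step 3: Atypical hits are negligible.** Consider tuples of distinct sets with $v(S_j)\in I_j$. These sets are nonempty, since $h\to\infty$. Suppose their indicator vectors have rank $m'$, and relabel so that $S_1,\dots,S_{m'}$ form a basis.

The basis has an $m'\times m'$ minor that is a nonzero integer. Conditioning on the signed weights outside this minor shows that $(u(S_1),\dots,u(S_{m'}))$ has density at most $\|g\|_\infty^{m'}$. So the tuple is a hit with probability $O(\theta^{m'})$.

If $m'=m$, then (12) shows that atypical tuples contribute $O(n^{m-\delta}\theta^m)=o(1)$.

If $m'<m$, we claim that the basis is an atypical $m'$-tuple. Otherwise all its $N_J$ are positive. Suppose that $\sum_j\alpha_j\mathbf 1_{S_j}$ is a 0-1 vector. An item with pattern $\{j\}$ forces $\alpha_j\in\{0,1\}$, and one with pattern $\{i,j\}$ forces $\alpha_i+\alpha_j\le1$. The span would then contain no further nonempty set, a contradiction.

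Every set in the span is a union of pattern classes of the basis, so a basis has $O(1)$ completions. By (12), these tuples contribute $O(n^{m'-\delta}\theta^{m'})=o(1)$.

**Step 4: Typical hits.** For a typical tuple, let $V_J$ be the total signed weight of the items with pattern $J$. These variables are independent, and $u(S_j)=\sum_{J\ni j}V_J$. Let $g_N$ be the density of a sum of $N$ signed weights. The density of $(u(S_1),\dots,u(S_m))$ at $(x_1,\dots,x_m)$ is
$$\mathbb E\prod_{j=1}^mg_{N_{\{j\}}}\Big(x_j-\sum_{J\ni j,\ |J|\ge2}V_J\Big).$$

Apply the local limit theorem to each factor, and the central limit theorem to each $V_J/\sqrt\kappa$. For bounded $x_j$, the density multiplied by $\kappa^{m/2}$ approaches the density at the origin of a centered Gaussian vector. The error is uniform over typical tuples and vanishes as $n\to\infty$ and then $\varepsilon\to0$.

Let $\sigma_g^2$ be the variance of $g$. The Gaussian vector has variances $\sigma_g^2\int q=\sigma_g^2\ln2$ and covariances $\sigma_g^2\int q^2=\sigma_g^2(\ln2-\frac12)$. It can be written as $(\zeta_0+\zeta_j)_{j\le m}$ with independent centered normal variables. Here $\zeta_0$ has variance $\sigma_g^2(\ln2-\frac12)$ and the others have variance $\sigma_g^2/2$. If $\varphi$ is the density of $\zeta_1$, the density of the vector at the origin is $\mathbb E\,\varphi(\zeta_0)^m$.

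The $j$-th rectangle confines $u(S_j)$ to an interval of length $\theta|I_j'|/\lambda$. The typical tuples are counted by (11) and (12), and
$$\frac{n\theta}{\lambda\sqrt{2\pi L\kappa}}\to\frac{\sqrt{3/\pi^3}}{\rho\lambda_0}.$$
Together with Step 3, this shows that the expected number of hits tends to
$$\mathbb E[Z^m]\prod_{j=1}^m\int_{I_j\times I_j'}e^v\,dv\,dy,\qquad Z=\frac{\sqrt{3/\pi^3}}{\rho\lambda_0}\,\varphi(\zeta_0).\tag{13}$$

The targets are much farther apart than $\theta$, so one set cannot give bounded points for two targets. Thus (13) gives the limits of all joint factorial moments of rectangle counts. These are the moments of the claimed mixed Poisson processes, and they determine the law because $Z$ is bounded. This proves convergence on bounded regions.

**Step 5: The unbounded part of the window.** The region $W_A\cap\{v\ge-A'\}$ is bounded. A set with $v(S)<-A'$ contributes only if $u(S)$ falls in an interval of length $O(\theta(2A-v(S)))$, which is $O(\theta L)$. There are three cases.

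- If $|S|\ge\kappa/2$, the density of $u(S)$ is $O(L^{-1/2})$. By (11), these sets contribute at most $C\sum_{j\ge\lfloor A'\rfloor}(2A+j+1)e^{-j/2}$ points in expectation. This tends to zero as $A'\to\infty$.
- If $0<|S|<\kappa/2$, then $S$ is an atypical 1-tuple for $\varepsilon<\ln2-\frac12$. By (12), these sets contribute $O(n^{1-\delta}\theta L)=o(1)$.
- The empty set has $|v|\le L$ and $|y|\ge\lambda n^{-1/2}/\theta$, so its point lies outside $W_A$ for large $n$.

This proves i).

By Steps 3 and 5, whp every $m$-tuple of distinct contributing sets is $\varepsilon$-typical. Finally, by (3) and the second part of (10), only $o(n/L)$ sets with $v(S)\le2A$ contain an item of loss above $3\ln L$. Each gives a point in a fixed bounded region with probability $O(\theta)$, so whp none does. Step 5 covers the rest of the window. This proves ii). ∎
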